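\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\hr}{\hat\rho}
\newcommand{\ct}{\mathsf{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Necessary and sufficient conditions for stable convergence of the generalized relaxation-based matrix splitting method for generalized absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Chen and Han proved that their generalized relaxation-based matrix splitting (GRMS) method for $Ax-B|x|=b$ converges if five matrix norms and the relaxation parameter satisfy two inequalities. We replace this sufficient condition by a characterization. Call the method stably convergent if, for each $b$, the solution exists, is unique, and attracts the iterates uniformly on bounded sets of initial vectors. We prove that this happens if and only if one explicit matrix has spectral radius less than one and, for every solvable equation, the only bounded two-sided sequence of iterates is the solution itself. Convergence is then linear, with constants independent of $b$, and the global convergence factor equals the worst local one. We also give closed-form criteria in two settings. For $n\ge2$ we find the exact convergence region and the exact worst-case factor under bounds on the five norms. For $B=I$, $A$ symmetric positive definite, symmetric splitting and momentum matrices, scalar relaxation in $(0,2)$ and a one-sided bound on the momentum, stable convergence is equivalent to two definiteness conditions. The results cover iterations that are not contractive in any norm.
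\end{abstract}

\noindent\textbf{Keywords:} Generalized absolute value equations, Matrix splitting, Momentum, Necessary and sufficient condition, Convergence factor

\section{Introduction}\label{sec:intro}
Given $A,B\in\R^{n\times n}$ and $b\in\R^n$, consider the generalized absolute value equations (GAVEs)
\begin{equation}\label{eq:gave}
Ax-B|x|=b,
\end{equation}
in which the absolute value of the unknown $x\in\R^n$ is taken entry by entry. The choice $B=I$ gives the absolute value equations (AVEs)
\begin{equation}\label{eq:ave}
Ax-|x|=b.
\end{equation}
GAVEs \eqref{eq:gave} go back to Rohn \cite{rohn2004} and are NP-hard in general \cite{mang2007}. Their theory and algorithms are surveyed in \cite{survey}.

Many splitting methods for \eqref{eq:gave} fit into one scheme, the GRMS method of Li, Chen and Han \cite{lch}, which is recalled in Algorithm~\ref{alg:grms}. It extends the relaxation-based matrix splitting (RMS) method \cite{soso2023}. It also contains the Picard \cite{rohf2014}, SOR-like \cite{kema2017}, Newton-based \cite{zhwl2021} and shift-splitting \cite{liyi2021,lild2023} iterations and, for nonsingular $B$, the momentum method of \cite{zzll2023}.

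\begin{algorithm}[ht]
\caption{(GRMS \cite{lch})}\label{alg:grms}
Choose $\theta>0$, $H\in\R^{n\times n}$ and splittings $A=M-N$, $Q=Q_1-Q_2$, where $M,Q,Q_1\in\R^{n\times n}$ are nonsingular. Put
\[
F=M^{-1}N,\quad C=M^{-1}BQ,\quad D=Q_1^{-1}Q_2,\quad E=Q_1^{-1},\quad K=Q_1^{-1}H.
\]
Starting from $x^{(0)},y^{(0)}\in\R^n$, repeat for $k=0,1,2,\ldots$
\begin{equation}\label{eq:grms}
\begin{cases}
x^{(k+1)}=Fx^{(k)}+Cy^{(k)}+M^{-1}b,\\
y^{(k+1)}=(1-\theta)y^{(k)}+\theta Dy^{(k)}+\theta E|x^{(k+1)}|+K(x^{(k+1)}-x^{(k)}).
\end{cases}
\end{equation}
\end{algorithm}

The convergence results closest to this paper are the following.
\begin{enumerate}
\item[(i)] Let $a,c,d,\alpha,\beta$ be the $2$-norms of $F,C,D,E,K$. By \cite[Theorem~1]{lch}, GAVEs \eqref{eq:gave} are uniquely solvable for all $b$, and \eqref{eq:grms} converges, provided that
\begin{equation}\label{eq:old}
\big|a|1-\theta|+\theta ad-c\beta\big|<1,\qquad
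c(\theta\alpha+2\beta)<(1-a)(1-|1-\theta|-\theta d).
\end{equation}
The proof majorizes the iteration by the matrix
\begin{equation}\label{eq:T}
T=\begin{bmatrix}a&c\\ a(\theta\alpha+\beta)+\beta&c(\theta\alpha+\beta)+\theta d+|1-\theta|\end{bmatrix}
\end{equation}
and shows that $\rho(T)<1$. Liu, Luo, Chen and Han \cite{llch} later optimized majorants of this kind for the SOR-like and fixed point iterations.

\item[(ii)] Entrywise estimates give conditions such as $\rho(|A^{-1}B|)<1$ for the Picard iteration \cite{rohf2014}. For a related two-stage method, Sengar, Kumar and Deepmala \cite{skd} recently proved a global condition of this type, together with a less restrictive one that yields only local convergence.

\item[(iii)] Control theory has frequency-domain tests for feedback systems with monotone nonlinearities \cite{oshea,zafa,wibr,mera}. They have been applied to optimization methods \cite{lrp,pvt} and refined for ReLU networks \cite{nhds1,nhds2}. The classical multiplier test is sufficient for stability, but not necessary \cite{khar}.
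\end{enumerate}

All of these global conditions are only sufficient. Those in (i) and (ii) make the iteration a contraction in some norm, which is more than convergence requires (Example~\ref{ex:nc}). To our knowledge, no counterpart of the classical spectral radius criterion for linear splitting methods has been given for \eqref{eq:grms}.

Theorem~\ref{thm:main} supplies one, for arbitrary data in Algorithm~\ref{alg:grms}. It characterizes convergence that is uniform on bounded sets of initial vectors for each fixed $b$, which is the kind of convergence that a contraction argument delivers. It also shows that such convergence is always linear, uniformly in $b$, and Theorem~\ref{thm:local} identifies the factor.

Two further theorems give the answer in closed form. Theorem~\ref{thm:norm} determines, for $n\ge2$, the weakest condition on $\theta$ and on bounds for the five norms that guarantees convergence. In suitable coordinates $p,q$, the triangle $p+2q<1$ required by \eqref{eq:old} grows to the quarter disc $p^2+q^2<1$, and the lower bound on $\theta$ disappears. Theorem~\ref{thm:sym} gives an exact criterion for individual symmetric positive definite AVEs, under symmetry assumptions on the method, scalar relaxation and a bound on the momentum.

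Section~\ref{sec:grms} sets up the error recursion. Section~\ref{sec:conv} contains the convergence criteria, and Section~\ref{sec:comp} compares convergence factors. Examples and concluding remarks follow in Sections~\ref{sec:ex} and~\ref{sec:end}.

\textbf{Notation.} We write $\|\cdot\|$ for the $2$-norm, $\rho(\cdot)$ for the spectral radius, $v^\ct$ for the conjugate transpose, $\mathbf 1$ for the vector of ones, and $t_+=\max\{t,0\}$. For symmetric matrices, $U\succ V$ ($U\succeq V$) means that $U-V$ is positive definite (semidefinite). The cube $\Rb^n=[-\infty,+\infty]^n$ carries its usual topology, in which it is compact and connected. A forward (two-sided) orbit of a map $f$ is a sequence with $e_{k+1}=f(e_k)$ for all $k\ge0$ (all $k\in\mathbb Z$), and $f^k$ is the $k$th iterate of $f$.

\section{The GRMS iterative method and its error recursion}\label{sec:grms}
Write \eqref{eq:grms} as $w^{(k+1)}=\Phi_b(w^{(k)})$ with $w=(x,y)\in\R^{2n}$. The equation $w=\Phi_b(w)$ reads $Ax=BQy+b$, $Qy=|x|$. So the fixed points of $\Phi_b$ are the vectors $w^*=(x^*,Q^{-1}|x^*|)$ with $x^*$ a solution of \eqref{eq:gave}.

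We call the GRMS iteration \emph{stably convergent} if, for each $b\in\R^n$, GAVEs \eqref{eq:gave} have a unique solution and $\Phi_b^k(w)\to w^*$ uniformly for $w$ in every bounded set. The definition asks for no rate and for no uniformity in $b$.

Every $s\in\R^n$ solves \eqref{eq:gave} for exactly one right-hand side, $b=As-B|s|$. We may therefore use the solution as the parameter. For $x^*=s$, the errors $e_k=w^{(k)}-w^*$ form an orbit of
\begin{equation}\label{eq:f}
f_s(e)=Le+G\phi_s(Pe),\qquad \phi_s(v)=|s+v|-|s|,
\end{equation}
where
\[
L=\begin{bmatrix}F&C\\K(F-I)&(1-\theta)I+\theta D+KC\end{bmatrix},\qquad
G=\begin{bmatrix}0\\ \theta E\end{bmatrix},\qquad
P=\begin{bmatrix}F&C\end{bmatrix}.
\]
Note that
\begin{equation}\label{eq:lin}
\phi_s(v)_i=\operatorname{sign}(s_i)\,v_i\qquad\text{whenever }|s_i|\ge|v_i|.
\end{equation}
We use \eqref{eq:lin} to define $\phi_s(v)_i$ for $s_i=\pm\infty$. Then $f_s(e)$ is jointly continuous on $\Rb^n\times\R^{2n}$. Each $f_s$ fixes $0$ and has the Lipschitz constant $\ell=1+\|L\|+\|G\|\|P\|$, and
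\begin{equation}\label{eq:scale}
f_{ts}(te)=tf_s(e)\qquad(t>0).
\end{equation}
For $s=\pm(\infty,\ldots,\infty)$ the map $f_s$ is linear, with matrix $J_\pm=L\pm GP$. In particular, $J_+$ is the iteration matrix obtained by deleting the absolute value signs from \eqref{eq:grms}.

Define
\begin{equation}\label{eq:gamma}
\gamma_k=\max\{\|f_s^k(e)\|:s\in\Rb^n,\ \|e\|=1\},\qquad
\hr=\lim_{k\to\infty}\gamma_k^{1/k}=\inf_{k\ge1}\gamma_k^{1/k}.
\end{equation}
By \eqref{eq:scale}, $\|f_s^k(e)\|\le\gamma_k\|e\|$ for all $s$ and $e$. Hence $\gamma_{j+k}\le\gamma_j\gamma_k$, which shows that the limit exists and equals the infimum. Since $\R^n$ is dense in $\Rb^n$, $\gamma_k$ is the supremum of the $k$-step error ratios over all solutions and initial vectors. We call $\hr$ the \emph{global convergence factor}. It does not depend on the norm, and $\rho(J_\pm)\le\hr$.

Finally, for $z\in\mathbb C$ let
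\[
\mathcal V(z)=\{(e,u)\in\mathbb C^{2n}\times\mathbb C^n:(zI-L)e=Gu\}.
\]
With $e=(\xi,\eta)$, membership in $\mathcal V(z)$ means that
\begin{equation}\label{eq:V}
(zI-F)\xi=C\eta,\qquad \big((z-1+\theta)I-\theta D\big)\eta=\theta Eu+(z-1)K\xi.
\end{equation}
The first of these equations says that $Pe=z\xi$.

\section{Convergence analysis}\label{sec:conv}
Our main result needs no assumption beyond those in Algorithm~\ref{alg:grms}.

\begin{theorem}\label{thm:main}
Let $\theta>0$ and let $M$, $Q$, $Q_1$ be nonsingular. The following statements are equivalent.
\begin{enumerate}
\item[\rm(a)] The GRMS iteration is stably convergent.
\item[\rm(b)] $\rho(J_+)<1$ and, for every $b$ and every solution $x^*$ of \eqref{eq:gave}, the constant sequence $w^*$ is the only bounded sequence that satisfies \eqref{eq:grms} for all $k\in\mathbb Z$.
\item[\rm(c)] $\hr<1$, that is, $\gamma_k<1$ for some $k$.
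\item[\rm(d)] GAVEs \eqref{eq:gave} are uniquely solvable for every $b$, and there are $\Gamma>0$ and $r\in(0,1)$, independent of $b$ and $w^{(0)}$, such that
\[
\|w^{(k)}-w^*\|\le\Gamma r^k\|w^{(0)}-w^*\|\qquad(k\ge0).
\]
\item[\rm(e)] GAVEs \eqref{eq:gave} are uniquely solvable for every $b$, and every sequence satisfying $\sum_k\|w^{(k+1)}-\Phi_b(w^{(k)})\|<\infty$ converges to $w^*$.
\end{enumerate}
If they hold, then any $r\in(\hr,1)$ can be used in {\rm(d)}.
\end{theorem}

\begin{proof}
The second half of (b) can be restated as
\begin{equation}\label{eq:U}
\text{for every $s\in\R^n$, the only bounded two-sided orbit of $f_s$ is zero.}
\end{equation}
The core of the proof is the following claim.

\medskip\noindent
\emph{Claim. If \eqref{eq:U} holds, and all forward orbits of $f_{s^0}$ are bounded for one $s^0\in\Rb^n$, then $\hr<1$.}
\medskip

First, \eqref{eq:U} extends to $s\in\Rb^n$. Indeed, by \eqref{eq:lin} a bounded orbit remains an orbit when the infinite entries of $s$ are replaced by finite ones of the same sign and sufficiently large modulus.

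\emph{Step 1.} There is $m\ge1$ such that, for every $s\in\Rb^n$, every orbit segment $e_{-m},\ldots,e_m$ of $f_s$ satisfies
\begin{equation}\label{eq:max}
\|e_0\|\le\tfrac12\max_{|j|\le m}\|e_j\|.
\end{equation}
Otherwise, for each $m$ there are $s^m$ and a segment $(e_j^m)_{|j|\le m}$ that violate \eqref{eq:max}. By \eqref{eq:scale} we may assume $\|e_0^m\|=1$, and then $\|e_j^m\|<2$ for all $|j|\le m$. Along a diagonal subsequence, $s^m\to s\in\Rb^n$ and $e_j^m\to e_j$ for every $j\in\mathbb Z$. By joint continuity, $(e_j)$ is a bounded two-sided orbit of $f_s$ with $\|e_0\|=1$, which is impossible.

\emph{Step 2.} There is $k_*$ such that every \emph{bounded} forward orbit of every $f_s$ satisfies
\begin{equation}\label{eq:half}
\|e_{k_*}\|\le\tfrac12\|e_0\|.
\end{equation}
To see this, put $\mu_k=\sup_{j\ge k}\|e_j\|<\infty$. By \eqref{eq:max}, $\mu_{k+m}\le\mu_k/2$. In particular $\mu_m\le\mu_0/2$, so that $\mu_0=\max_{j<m}\|e_j\|\le\ell^m\|e_0\|$. Hence $\|e_{jm}\|\le2^{-j}\ell^m\|e_0\|$. Take $k_*=jm$ with $2^{-j}\ell^m\le1/2$.

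\emph{Step 3.} The function $g(s)=\max_{\|e\|\le1}\|f_s^{k_*}(e)\|$ is continuous on $\Rb^n$. Suppose that $g(s)\le1$. Then $f_s^{k_*}$ maps the unit ball into itself, so every orbit of $f_s$ that starts in this ball is bounded by $\ell^{k_*}$. Now \eqref{eq:half} gives $g(s)\le1/2$. Thus $g$ takes no value in $(1/2,1]$. Since $g(s^0)\le1/2$ by \eqref{eq:half} and $\Rb^n$ is connected, $g\le1/2$ everywhere. Therefore $\gamma_{k_*}\le1/2$, and the claim is proved.

\medskip
(b)$\Rightarrow$(c). Apply the claim with $s^0=(\infty,\ldots,\infty)$.

(c)$\Rightarrow$(d). For $r\in(\hr,1)$ there is $\Gamma$ with $\gamma_k\le\Gamma r^k$ for all $k$. So the estimate in (d) holds for every fixed point $w^*$ of every $\Phi_b$. Taking a second fixed point as $w^{(0)}$ shows that there is at most one. Thus the continuous map $x\mapsto Ax-B|x|$ is injective, and its range is open by invariance of domain. The range contains $0$ and is closed under positive scaling, so it is $\R^n$.

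(d)$\Rightarrow$(a) is immediate.

(a)$\Rightarrow$(b). Let $(e_k)$ be a bounded two-sided orbit of $f_s$ with $s\in\R^n$. For each $j$, uniform convergence gives $e_j=f_s^k(e_{j-k})\to0$ as $k\to\infty$. This proves \eqref{eq:U}. The claim with $s^0=0$ then gives $\rho(J_+)\le\hr<1$.

(c)$\Rightarrow$(e). Unique solvability has been shown above. Let $\varepsilon_k=\|w^{(k+1)}-\Phi_b(w^{(k)})\|$, and choose $m$ with $\gamma_m\le1/2$. Then
\[
\|w^{(k+m)}-w^*\|\le\tfrac12\|w^{(k)}-w^*\|+\ell^m(\varepsilon_k+\cdots+\varepsilon_{k+m-1}),
\]
and $\varepsilon_k\to0$ implies $w^{(k)}\to w^*$.

(e)$\Rightarrow$(c). For $s\in\R^n$ all forward orbits of $f_s$ tend to $0$, so by the claim it suffices to prove \eqref{eq:U}. Suppose that $(e_k)$ is a bounded two-sided orbit, indexed so that $e_0\ne0$. Its set of accumulation points as $k\to-\infty$ is nonempty, closed and mapped into itself by $f_s$. Hence this set contains $0$. Also $e_k\to0$ as $k\to+\infty$. We can therefore choose $i_m<0<j_m$ with $\|e_{i_m}\|+\|e_{j_m+1}\|\le2^{-m}$. Concatenate the segments $(e_{i_m},\ldots,e_{j_m})$ for $m=1,2,\ldots$. The resulting sequence violates the recursion only at the junctions, by the summable amounts $\|e_{i_{m+1}}-e_{j_m+1}\|$. It passes through $e_0\neq0$ infinitely often, which contradicts (e).
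\end{proof}

\begin{remark}
Bounded two-sided solutions are a classical tool. They appear in Demidovich's convergent systems \cite{ppwn} and, for linear systems, in the dichotomy theory of Sacker and Sell \cite{sase}. Step~3 is a continuation argument in the spirit of \cite{conley,mera}. What makes these ideas decisive for GAVEs is the scaling law \eqref{eq:scale}, combined with the fact that all right-hand sides fit into one compact connected family.
\end{remark}

\begin{remark}\label{rem:contr}
If $\rho(T)<1$, there is a positive vector $t\in\R^2$ with $t^\top T<t^\top$ entrywise, and $\Phi_b$ is a contraction in the norm $t_1\|x\|+t_2\|y\|$. So \eqref{eq:old}, like every contraction condition, implies (a).
\end{remark}

\begin{remark}
Each $\gamma_k$ depends continuously on the data, so stable convergence survives small perturbations of the matrices and of $\theta$. For rational data it also has a finite certificate whenever it holds. Once the signs of $s$ and of $s+Pf_s^j(e)$, $0\le j<k$, are fixed, $f_s^k(e)$ is linear in $(s,e)$. Hence the maximum-norm version of $\gamma_k$ is the largest optimal value of finitely many linear programs.

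No polynomial-time test can replace (b) or (c) unless $\mathrm P=\mathrm{NP}$. This follows from a construction in the manner of \cite{poro}. For a square matrix $U\ne0$, let $\nu=\max\sigma^\top U\sigma'$ over sign vectors $\sigma,\sigma'$. Take
\[
A=M=Q=Q_1=I,\quad H=0,\quad\theta=1,\quad B=\begin{bmatrix}0&U\\ \mathbf 1\mathbf 1^\top&0\end{bmatrix},
\]
which gives the Picard iteration. The absolute norm $\max\{\|x_1\|_1,\sqrt\nu\|x_2\|_\infty\}$ shows that $\hr\le\sqrt\nu$. For maximizing $\sigma,\sigma'$ we have $\hr\ge\rho(B\operatorname{diag}(\sigma,\sigma'))\ge\sqrt\nu$. Deciding whether $\nu\ge1$ is NP-hard \cite{rohn2000}.
\end{remark}

Condition (b) can often be verified on the unit circle. The test below is the O'Shea--Zames--Falb multiplier test \cite{oshea,zafa,wibr}, adapted to \eqref{eq:grms}. We include its short derivation from Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:freq}
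Let $\Pi(z)=\Lambda_0+\sum_{0<|j|\le m}(1-z^j)\Lambda_j$ with nonnegative diagonal matrices $\Lambda_j$. Suppose that $\rho(J_+)<1$ and that
\begin{equation}\label{eq:freq}
\Psi(z,e,u):=\re\big[(Pe-u)^\ct\,\Pi(z)\,(Pe+u)\big]<0
\end{equation}
whenever $|z|=1$ and $0\ne(e,u)\in\mathcal V(z)$. Then the GRMS iteration is stably convergent.
\end{corollary}

\begin{proof}
There is $\mu>0$ such that
\begin{equation}\label{eq:fins}
\Psi(z,e,u)+\mu^{-1}\|e\|^2\le\mu\|(zI-L)e-Gu\|^2
\end{equation}
for all $|z|=1$ and all $(e,u)$. Otherwise, unit vectors violating \eqref{eq:fins} for $\mu=1,2,\ldots$ would accumulate at a unit vector of some $\mathcal V(z)$, $|z|=1$, at which $\Psi\ge0$.

Fix $s\in\R^n$ and any finitely supported real sequence $(e_k)_{k\in\mathbb Z}$. Put $v_k=Pe_k$, $u_k=\phi_s(v_k)$ and $v_k^\pm=v_k\pm u_k$. The $i$th entries of $v_k^+$ and $v_k^-$ are nondecreasing functions of the $i$th entry of $v_k$, and they vanish when it does. So they never have opposite signs, and they are similarly ordered as $k$ varies. On a long enough window, a shift of a finitely supported sequence is a cyclic permutation. The rearrangement inequality therefore gives
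\[
\sum_k(v_k^-)^\top\Lambda_0v_k^+\ge0,\qquad
\sum_k(v_k^-)^\top\Lambda_j(v_k^+-v_{k+j}^+)\ge0 .
\]
Insert $\sum_ke_kz^{-k}$ and $\sum_ku_kz^{-k}$ in \eqref{eq:fins} and average over $|z|=1$. By Parseval's identity, the mean of $\Psi$ is the total of the sums just displayed, and we obtain
\[
\sum_k\|e_k\|^2\le\mu^2\sum_k\|e_{k+1}-f_s(e_k)\|^2.
\]
Apply this to a bounded two-sided orbit, replaced by zero outside $i\le k\le j$. We get $\sum_{k=i}^j\|e_k\|^2\le\mu^2(\|e_i\|^2+\|e_{j+1}\|^2)$. Hence the orbit is square summable. The right-hand side then tends to $0$ as $i\to-\infty$ and $j\to\infty$, so the orbit is zero. This is \eqref{eq:U}, and Theorem~\ref{thm:main}(b) holds.
\end{proof}

We next determine exactly what the quantities in \eqref{eq:old} can guarantee. Fix $n$ and numbers $\theta,\alpha>0$, $a,c,\beta\ge0$ and $0\le d<1$. (Condition \eqref{eq:old} also forces $d<1$.) Let $\mathcal C$ be the class of all choices of $A,B,M,Q,Q_1,H$ in Algorithm~\ref{alg:grms} for which
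\[
\|F\|\le a,\quad\|C\|\le c,\quad\|D\|\le d,\quad\|E\|\le\alpha,\quad\|K\|\le\beta.
\]
The set
\[
\mathcal Z=\big\{z\in\mathbb C:(|z|-a)_+\,(|z-1+\theta|-\theta d)_+\le c\,(\theta\alpha|z|+\beta|z-1|)\big\}
\]
is compact and contains the disc $|z|\le a$. Put $r_*=\max_{z\in\mathcal Z}|z|$ and, if $a<1$,
\[
p=d+\frac{c\alpha}{1-a},\qquad q=\frac{c\beta}{1-a}.
\]

\begin{theorem}\label{thm:norm}
Let $n\ge2$. The maximum of $\hr$ over $\mathcal C$ equals $r_*$, and the following statements are equivalent.
\begin{enumerate}
\item[\rm(a)] Every member of $\mathcal C$ is stably convergent.
\item[\rm(b)] For every member of $\mathcal C$ and every $b$, GAVEs \eqref{eq:gave} have a unique solution, and \eqref{eq:grms} converges to $w^*$ from every initial vector.
\item[\rm(c)] $a<1$, $p^2+q^2<1$ and
\begin{equation}\label{eq:new}
\theta<\begin{cases}
\theta_1:=\dfrac{2(1-q)}{1+p}&\text{if }p+q\le1,\\[3mm]
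\theta_2:=1-\dfrac{q^2}{1-p^2}&\text{if }p+q>1.
\end{cases}
\end{equation}
\end{enumerate}
The bound $\hr\le r_*$ and the implication {\rm(c)}$\Rightarrow${\rm(a)} hold for $n=1$ as well.
\end{theorem}

\begin{proof}
The first two steps follow the small-gain and spectral value set approach to stability radii \cite{hipr}.

\emph{Step 1: $\hr\le r_*$ on $\mathcal C$.} Let $z\notin\mathcal Z$, and let $(e,u)\in\mathcal V(z)$ satisfy $\|u\|\le\|Pe\|=|z|\|\xi\|$. By \eqref{eq:V},
\[
(|z|-a)\|\xi\|\le c\|\eta\|,\qquad
(|z-1+\theta|-\theta d)\|\eta\|\le(\theta\alpha|z|+\beta|z-1|)\|\xi\|.
\]
Since $z\notin\mathcal Z$, these inequalities force $e=0$. Taking $u=0$ shows that $\rho(L)\le r_*$. It also follows that $g:=\max_{|z|=r}\|P(zI-L)^{-1}G\|<1$ for each $r>r_*$.

For a forward orbit of $f_s$, put $u_k=\phi_s(Pe_k)$. Then $\|u_k\|\le\|Pe_k\|$ and
\begin{equation}\label{eq:voc}
e_k=L^ke_0+\sum_{j=0}^{k-1}L^{k-1-j}Gu_j.
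\end{equation}
Let $\Gamma_0=\sum_{k\ge0}r^{-k}\|L^k\|<\infty$ and $\Upsilon_m=(\sum_{k=0}^mr^{-2k}\|u_k\|^2)^{1/2}$. Multiply \eqref{eq:voc} by $r^{-k}P$ and apply Parseval's identity to the convolution term, with $(u_j)$ cut off after index $m$. This gives $\Upsilon_m\le\Gamma_0\|P\|\|e_0\|+g\Upsilon_m$. Hence $\|u_k\|\le\Gamma_1r^k\|e_0\|$ with $\Gamma_1=\Gamma_0\|P\|/(1-g)$. Now \eqref{eq:voc} yields $\gamma_k\le\Gamma_0(1+\Gamma_1\|G\|/r)r^k$, so $\hr\le r$.

\emph{Step 2: each $z\in\mathcal Z$ is an eigenvalue of $J_+$ for some member of $\mathcal C$.} Choose complex numbers with $|F_0|\le a$, $|D_0|\le d$, $|E_0|=\alpha$ and $|K_0|=\beta$ such that
\begin{gather*}
|z-F_0|=(|z|-a)_+,\qquad|z-1+\theta-\theta D_0|=(|z-1+\theta|-\theta d)_+,\\
E_0z=\alpha|z|,\qquad K_0(z-1)=\beta|z-1|.
\end{gather*}
As $z\in\mathcal Z$, there is $C_0$ with $|C_0|\le c$ and
\begin{equation}\label{eq:det}
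(z-F_0)(z-1+\theta-\theta D_0)=C_0\big(\theta E_0z+K_0(z-1)\big).
\end{equation}
Represent a complex number $t+\mathrm it'$ by the real matrix $\left[\begin{smallmatrix}t&-t'\\t'&t\end{smallmatrix}\right]$. Let $F,C,D,E,K$ be block diagonal, with leading blocks representing $F_0,C_0,D_0,E_0,K_0$. The trailing block is $\alpha I$ for $E$ and zero for the other four. These matrices arise from
\[
M=I,\quad N=F,\quad Q_1=E^{-1},\quad Q=Q_1(I-D),\quad H=Q_1K,\quad B=CQ^{-1},
\]
where $Q$ is nonsingular because $d<1$. This is a member of $\mathcal C$. The five matrices have the common eigenvector $(1,-\mathrm i,0,\ldots,0)^\top$, with eigenvalues $F_0,C_0,D_0,E_0,K_0$. By \eqref{eq:det}, the system \eqref{eq:V} with $u=z\xi=Pe$ has a nonzero solution in which $\xi$ and $\eta$ are multiples of this vector. Thus $J_+e=ze$. Since $\rho(J_+)\le\hr$, Steps 1 and 2 prove that $\max_{\mathcal C}\hr=r_*$.

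\emph{Step 3: {\rm(c)} holds if and only if $\theta<2$ and $\mathcal Z$ does not meet the unit circle.} Both statements imply $a<1$, which we now assume. For $|z|=1$ and $t=|z-1|$ we have $|z-1+\theta|^2=\theta^2+(1-\theta)t^2$. So $\mathcal Z$ misses the unit circle exactly when
\begin{equation}\label{eq:circle}
\theta p+qt<\sqrt{\theta^2+(1-\theta)t^2}\qquad(0\le t\le2).
\end{equation}
The inequality $\theta<2$ and the cases $t=0,2$ of \eqref{eq:circle} are together equivalent to $p<1$ and $\theta<\theta_1$. Assume these two inequalities. With $\nu=\theta/t$ and $\nu_0=pq/(1-p^2)$, squaring turns \eqref{eq:circle} into
\[
(1-p^2)(\nu-\nu_0)^2+\theta_2-\theta>0\qquad(\nu\ge\theta/2).
\]
This is true at $\nu=\theta/2$. So it is true on the whole half-line if and only if $\theta\ge2\nu_0$ or $\theta<\theta_2$. Direct calculation gives
\[
\theta_2-2\nu_0=\frac{1-(p+q)^2}{1-p^2},\qquad
\theta_1-2\nu_0=\frac{2(1-p-q)}{1-p^2},\qquad
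\theta_1-\theta_2=\frac{(1-p-q)^2}{1-p^2}.
\]
If $p+q\le1$, then $\theta_2\ge2\nu_0$ and the alternative is automatic. If $p+q>1$, then $\theta_2<\theta_1<2\nu_0$ and the requirement becomes $\theta<\theta_2$. In either case, $p^2+q^2<1$ says precisely that $p<1$ and the relevant upper bound on $\theta$ is positive.

\emph{Step 4: the equivalences.} Clearly (a) implies (b). Assume (b). For $N=B=Q_2=H=0$, $M=I$, $Q_1=\alpha^{-1}I$ and $b=0$ we have $y^{(k+1)}=(1-\theta)y^{(k)}$, so $\theta<2$. Suppose that $\mathcal Z$ meets the unit circle. By Step~2, some member of $\mathcal C$ has a real vector $e$ such that $J_+^ke$ is bounded and does not tend to $0$. By \eqref{eq:lin}, a small multiple of this sequence is an orbit of $f_{\mathbf 1}$, contrary to (b). Step~3 now gives (c).

Assume (c). Since $|1-\theta|<1$, the function
\[
\psi(z)=\frac{\theta p+q|1-z^{-1}|}{|z-1+\theta|}
\]
is a sum of moduli of functions analytic on $|z|\ge1$, hence subharmonic. It vanishes at infinity, and $\psi<1$ on $|z|=1$ by \eqref{eq:circle}. By the maximum principle $\psi(z)<1$ for all $|z|\ge1$, that is,
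\[
|z-1+\theta|-\theta d>\frac{c}{1-a}\big(\theta\alpha+\beta|1-z^{-1}|\big).
\]
Multiplication by $|z|-a\ge(1-a)|z|$ shows that $z\notin\mathcal Z$. Thus $\hr\le r_*<1$, and Theorem~\ref{thm:main} gives (a).
\end{proof}

\begin{remark}
Condition \eqref{eq:old} forces $a<1$ and $\theta p+2q<1-|1-\theta|$, that is,
\[
p+2q<1,\qquad \frac{2q}{1-p}<\theta<\theta_1 .
\]
So Theorem~\ref{thm:norm} contains \cite[Theorem~1]{lch}. It removes the lower bound on $\theta$, and it provides a nonempty interval of parameters for all $p,q\ge0$ with $p^2+q^2<1$. By the implication (b)$\Rightarrow$(c), no larger region is valid for $n\ge2$.
\end{remark}

For symmetric AVEs, Theorem~\ref{thm:main} leads to an explicit criterion that is exact for each individual problem.

\begin{theorem}\label{thm:sym}
Let $B=I$, let $A$ be symmetric positive definite, let $M$ and $H$ be symmetric, and let $Q_1=\frac\theta\tau Q$ with $0<\tau<2$. Put $\kappa=(2-\tau)/\tau$ and
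\[
A_1=\kappa A+M+N-\tfrac2\theta H,\qquad A_2=\kappa(M+N)+\tfrac2\theta H.
\]
Assume that $H\preceq0$, or that
\begin{equation}\label{eq:cap}
v^\ct A_1v\ge\sqrt{2v^\ct Av+3}-1\qquad\text{for all unit vectors }v\in\mathbb C^n.
\end{equation}
Then the GRMS iteration is stably convergent if and only if $A\succ I$ and $A_2\succ I$.
\end{theorem}

\begin{proof}
Let $z\ne0$. By \eqref{eq:V}, the map $(e,u)\mapsto v=Pe$ is a bijection from $\mathcal V(z)$ onto $\mathbb C^n$, and $u=W(z)v$ with
\[
W(z)=\frac{z-1+\tau}{\tau z}(zM-N)-\frac{z-1}{\theta z}H
=\frac{(z+1)^2A+(z^2-1)A_1+(z-1)^2A_2}{4z}.
\]
So $z$ is an eigenvalue of $J_\pm$ if and only if $W(z)\mp I$ is singular. We have $W(-1)=-A_2$. For $z\ne-1$ and $\zeta=(z-1)/(z+1)$,
\begin{equation}\label{eq:cayley}
(1-\zeta^2)\big(W(z)\mp I\big)=(A\mp I)+\zeta A_1+\zeta^2(A_2\pm I).
\end{equation}

\emph{Necessity.} Suppose that $Av=\lambda v$ with $0\ne v\in\R^n$ and $0<\lambda\le1$. The vectors $x^\pm=\lambda|v|\pm v$ satisfy $|x^+|-|x^-|=2\lambda v=A(x^+-x^-)$, so they solve \eqref{eq:ave} with the same $b$. Uniqueness therefore gives $A\succ I$.

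By Theorem~\ref{thm:main}, $\rho(J_-)<1$. Hence the symmetric matrix $S(\zeta)=(A+I)+\zeta A_1+\zeta^2(A_2-I)$ is nonsingular for $\zeta\ge0$, $\zeta\ne1$, since these values correspond to $|z|\ge1$. The matrix $S(1)=2(1+\kappa)M$ is nonsingular too. As $S(0)\succ0$, we get $S(\zeta)\succ0$ for all $\zeta\ge0$, and so $A_2\succeq I$. Finally, $W(-1)+I=I-A_2$ is nonsingular, so $A_2\succ I$.

\emph{Sufficiency.} For a unit vector $v\in\mathbb C^n$, let $a_0=v^\ct Av>1$, $a_1=v^\ct A_1v$ and $a_2=v^\ct A_2v>1$. Then
\begin{equation}\label{eq:a1}
a_1>1,\qquad a_1^2+2a_1\ge2a_0+2.
\end{equation}
This is immediate under \eqref{eq:cap}. If $H\preceq0$, it follows from $a_1\ge\kappa a_0+a_2/\kappa\ge2\sqrt{a_0}$.

Suppose that $J_+$ has an eigenvalue $z$ with $|z|\ge1$. Then $z\ne-1$, because $A_2+I\succ0$. By \eqref{eq:cayley}, $(a_0-1)+a_1\zeta+(a_2+1)\zeta^2=0$ for some $v$, where $\re\zeta\ge0$. A quadratic with positive coefficients has no such root. Hence $\rho(J_+)<1$.

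We now verify \eqref{eq:freq} for $\Pi(z)=(\epsilon+1-z^{-1})I$ with small $\epsilon>0$. Let $z=\exp(2\mathrm i\varphi)$, $X=\cos^2\varphi$, $Y=\sin^2\varphi$, $\|v\|=1$ and $u=W(z)v$. Then
\[
h:=v^\ct u=Xa_0-Ya_2+\mathrm ia_1\sin\varphi\cos\varphi,\qquad
1-z^{-1}=2Y+2\mathrm i\sin\varphi\cos\varphi.
\]
Since $(v-u)^\ct(v+u)=1-\|u\|^2+2\mathrm i\im h$ and $\|u\|\ge|h|$,
\begin{equation}\label{eq:Psi}
\Psi\le-\epsilon(|h|^2-1)-2Y\Delta,\qquad\Delta:=|h|^2-1+2Xa_1.
\end{equation}
From $X+Y=1$, the inequality $(Ya_2-Xa_0)^2\ge2Y(Ya_2-Xa_0)-Y^2$ and \eqref{eq:a1}, we obtain
\[
\Delta\ge(2a_1-1)X^2+(a_1^2+2a_1-2a_0-2)XY+2(a_2-1)Y^2>0.
\]
By compactness, $\Delta\ge\Delta_0>0$ for all $\varphi$ and $v$. Moreover $h=a_0>1$ when $Y=0$, so there is $Y_0>0$ such that $|h|>1$ whenever $Y\le Y_0$. Take $0<\epsilon<2Y_0\Delta_0$. Then \eqref{eq:Psi} gives $\Psi<0$ both for $Y\le Y_0$ and for $Y\ge Y_0$, and Corollary~\ref{cor:freq} applies.
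\end{proof}

Lag-one arguments of this kind are also used for the heavy-ball method on strongly convex functions; see \cite{lrp,pvt}. The RMS method \cite{soso2023} is the case $Q=Q_1=I$, $H=0$, $\theta=\tau$ of \eqref{eq:grms}, for which Theorem~\ref{thm:sym} reads as follows.

\begin{corollary}\label{cor:rms}
Let $A$ be symmetric positive definite, let $M$ be symmetric and nonsingular, and let $0<\tau<2$. The RMS iteration for AVEs \eqref{eq:ave} is stably convergent if and only if
\[
A\succ I\qquad\text{and}\qquad M+N\succ\frac{\tau}{2-\tau}I.
\]
\end{corollary}

\begin{remark}
The shift splitting $M=\frac12(\omega I+A)$, $\omega>0$, of \cite{liyi2021,lild2023} has $M+N=\omega I$. The criterion is then $\lambda_{\min}(A)>1$ and $\omega>\tau/(2-\tau)$, whatever the size of $\lambda_{\max}(A)$. For $\tau=1$ the bound is $\omega>1$, whereas \cite[Theorem~3.3]{liyi2021} with $B=I$ requires $\omega>1+\frac12(\lambda_{\max}(A)-\lambda_{\min}(A))$.
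\end{remark}

\section{Comparison theorems}\label{sec:comp}
In \cite{lch} the speed of the method is measured by $\rho(T)$. We compare $\hr$ with the convergence factors near a solution, and then compare its worst case $r_*$ with $\rho(T)$.

\subsection{Global factor vs.\ local factors}
Let $\Sigma=\{-\infty,0,+\infty\}^n$. By \eqref{eq:lin}, near the origin $f_{x^*}$ coincides with $f_\sigma$, where $\sigma\in\Sigma$ has the sign pattern of $x^*$. The map $f_\sigma$ is positively homogeneous, so the limit
\[
\rho_\sigma=\lim_{k\to\infty}\Big(\max_{\|e\|=1}\|f_\sigma^k(e)\|\Big)^{1/k}
\]
exists. It is the local convergence factor at solutions with that sign pattern. If $\sigma$ has no zero entry, then $\rho_\sigma=\rho(L+G\operatorname{diag}(\operatorname{sign}\sigma)P)$.

\begin{theorem}\label{thm:local}
If the GRMS iteration is stably convergent, then $\hr=\max_{\sigma\in\Sigma}\rho_\sigma$.
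\end{theorem}

\begin{proof}
By \eqref{eq:gamma} and Theorem~\ref{thm:main}, $\max_\sigma\rho_\sigma\le\hr<1$. Let $\max_\sigma\rho_\sigma<r<1$, and choose $m$ such that $\max_{\|e\|=1}\|f_s^m(e)\|<r^m$ for all $s\in\Sigma$. By continuity, there is $\epsilon\in(0,1)$ such that the same inequality holds whenever no $|s_i|$ lies in $[\epsilon,1/\epsilon]$.

Consider a forward orbit $(e_k)$ of any $f_s$. Call $k$ \emph{exceptional} if $e_k\ne0$ and $|s_i|/\|e_k\|\in[\epsilon,1/\epsilon]$ for some $i$. If $k$ is not exceptional, then $\|e_{k+m}\|\le r^m\|e_k\|$ by \eqref{eq:scale}.

As $\hr<1$, there is $k_0\ge1$ with $\gamma_k<\epsilon^2$ for all $k\ge k_0$. If $k<k'$ are exceptional because of the same $i$, then $\|e_{k'}\|\ge\epsilon|s_i|\ge\epsilon^2\|e_k\|>0$, and so $k'-k<k_0$. Hence the orbit has at most $nk_0$ exceptional indices. At these we use $\|e_{k+m}\|\le\ell^m\|e_k\|$. It follows that $\gamma_{jm}\le(\ell/r)^{mnk_0}r^{jm}$ for all $j$, and therefore $\hr\le r$.
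\end{proof}

Thus, once stable convergence is known by any argument, however crude, the global estimate in Theorem~\ref{thm:main}(d) holds with every $r<1$ above the worst local factor.

\subsection{Worst-case factor vs.\ $\rho(T)$}

\begin{theorem}\label{thm:T}
Let $\theta,a,c,d,\alpha,\beta$ be as in Theorem~\ref{thm:norm}, and let $T$ be given by \eqref{eq:T}. Then $r_*\le\rho(T)$. The inequality is strict if and only if $\theta<1$ and $c\beta>0$.
\end{theorem}

\begin{proof}
Put $\delta=|1-\theta|+\theta d$. The characteristic polynomial of $T$ is
\[
\chi(r)=(r-a)(r-\delta)-c\big(\theta\alpha r+\beta(r+1)\big).
\]
Since $T$ is nonnegative, $\rho(T)$ is the largest root of $\chi$, and $\rho(T)\ge\max\{a,\delta\}$. If $z\in\mathcal Z$ and $r=|z|\ge\rho(T)$, then
\[
(r-a)(r-\delta)\le(r-a)(|z-1+\theta|-\theta d)\le c(\theta\alpha r+\beta|z-1|)\le c\big(\theta\alpha r+\beta(r+1)\big).
\]
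So $\chi(r)\le0$. This means that $r=\rho(T)$ and that equality holds throughout. In particular, $r_*\le\rho(T)$.

If $\theta\ge1$, then $-\rho(T)\in\mathcal Z$. If $\theta<1$ and $c\beta=0$, then $\rho(T)\in\mathcal Z$. If $\theta<1$ and $c\beta>0$, then $\chi(r)=0$ implies $r>a$. Equality in the first step above then forces $z=r$, while equality in the last step forces $z=-r$. So no such $z$ exists, and $r_*<\rho(T)$.
\end{proof}

For $\theta\ge1$, or without momentum, the estimate of \cite{lch} is therefore the best possible one in terms of the five norms when $n\ge2$. An improvement there must use more about the matrices, as Theorems~\ref{thm:main} and~\ref{thm:sym} do.

\section{Examples}\label{sec:ex}
Condition \eqref{eq:old} fails in each of the following examples. All calculations are exact.

\begin{example}
Consider any AVEs \eqref{eq:ave} with $\|A^{-1}\|=3/5$. Take $M=A$, $Q=Q_1=I$ and any $H$ with $\|H\|=1$. Then $p=q=3/5$. Since $p+2q>1$, no $\theta$ satisfies \eqref{eq:old}. By Theorem~\ref{thm:norm}, the iteration is stably convergent for all $0<\theta<7/16$.
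\end{example}

\begin{example}
Consider AVEs \eqref{eq:ave} with $A$ symmetric, $\lambda_{\min}(A)=2$ and $\lambda_{\max}(A)\ge6$. Apply the RMS method with $M=I+\frac12A$. Here $a\ge1/2$, $c=1/2$, $\alpha=1$ and $d=\beta=0$. Thus $p\ge1$, and the five norms guarantee convergence for no $\tau$. Since $M+N=2I$, Corollary~\ref{cor:rms} shows that, among $0<\tau<2$, the iteration is stably convergent exactly for $\tau<4/3$.
\end{example}

\begin{example}\label{ex:nc}
Let $n=1$, $B=Q=Q_1=\theta=1$, $M=4$, $H=3$ and $A=1+\varepsilon$ with $0<\varepsilon\le2$. Then $\tau=1$, $A_1=2\ge\sqrt{2A+3}-1$ and $A_2=13-\varepsilon>1$. By Theorem~\ref{thm:sym}, the iteration is stably convergent.

The Jacobian of $\Phi_b$ equals $J_+$ on one open half-plane and $J_-$ on the opposite one. At $\varepsilon=0$,
\[
J_+=\begin{bmatrix}3/4&1/4\\0&1\end{bmatrix},\quad
J_-=\begin{bmatrix}3/4&1/4\\-3/2&1/2\end{bmatrix},\quad
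\lim_{k\to\infty}J_+^k=\begin{bmatrix}0&1\\0&1\end{bmatrix},\quad
J_-^2\begin{bmatrix}1\\1\end{bmatrix}=\begin{bmatrix}1/2\\-2\end{bmatrix}.
\]
So $J_+^kJ_-^2$ tends to a matrix with eigenvalue $-2$. By continuity, $\rho(J_+^kJ_-^2)>1$ for some fixed $k$ and all small $\varepsilon>0$. For such $\varepsilon$ there is no norm in which $\Phi_b$ is even nonexpansive. The argument of Remark~\ref{rem:contr} therefore cannot prove this convergence, whatever norms are used.
\end{example}

\section{Conclusions}\label{sec:end}
We have characterized stable convergence of the GRMS method, and hence of the splitting methods it contains. Whenever it holds, it is linear uniformly in $b$, tolerates summable errors, and proceeds with the worst local factor. The criterion takes a closed form for norm-bounded classes and for the symmetric AVEs of Theorem~\ref{thm:sym}.

One question remains open. Theorem~\ref{thm:norm} shows that, for a whole class $\mathcal C$ with $n\ge2$, convergence for every $b$ and every initial vector already implies stable convergence. We do not know whether the same is true for a single choice of the data, that is, whether uniformity on bounded sets can be dropped from Theorem~\ref{thm:main}(a).

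\end{document}
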